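\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Loss}{\textnormal{\textsc{Loss}}}
\newcommand{\Wrong}{\textnormal{\textsc{Wrong}}}

\begin{document}

\title{Beyond the Quantum Union Bound:\\ $\Omega(1/\eps^2)$ mostly correct answers from one copy}
\author{Claude}
\date{Autonomous unpublished manuscript}
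\maketitle

\begin{abstract}
\noindent Suppose that each of several two-outcome measurements gives the right answer on a quantum state, except with probability~$\eps$. The Quantum Union Bound extracts $\Omega(1/\eps)$ answers from one copy of the state. We give a polynomial-time procedure that extracts $\Omega(1/\eps^2)$ answers, $99\%$ of them right with probability~$0.99$. It needs the measurements in advance, as coherent black boxes, but it needs no way of checking an answer. We also show that the union bound is optimal up to a constant factor if every individual answer must be reliable. This refutes a conjecture of Lin and de~Wolf.
\end{abstract}

\section{Introduction}

Let $R_1,\dots,R_m$ be $\pm1$-valued observables on~$\C^d$, regarded as ``questions'', and suppose we hold a single copy of an unknown state~$\rho$. The ``right answers'' form a string $x\in\{\pm1\}^m$, also unknown. The projectors
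\[
    A_j=\tfrac12(\Id+x_jR_j), \qquad \ol{A}_j=\Id-A_j
\]
correspond to question~$j$ being answered rightly and wrongly. We put
\[
    \eps_j=\tr(\rho\ol{A}_j), \qquad L=\sum_j\ol{A}_j, \qquad \Loss=\tr(\rho L)=\sum_j\eps_j.
\]
Our task is to output a guess $y\in\{\pm1\}^m$, and $\Wrong$ denotes the number of~$j$ with $y_j\ne x_j$. If the $R_j$'s commute we can measure them all, and Markov's inequality gives $\Pr[\Wrong\ge k]\le\Loss/k$. The case $k=1$ is the union bound.

This one case survives noncommutativity. Improving on Sen~\cite{Sen12}, Gao~\cite{Gao15} proved the following; see~\cite{KMW19} for a refinement, and O'Donnell and Venkateswaran~\cite{OV21} for a short proof.

\begin{theorem}[Gao's Quantum Union Bound]\label{thm:gao}
    Measuring $R_1,\dots,R_m$ in sequence achieves $\Pr[\Wrong\ge1]\le4\,\Loss$.
\end{theorem}

When each $\eps_j$ is about~$\eps$, this allows a state to be used on the order of $1/\eps$ times. Tolerating some wrong answers does not extend that range for sequential measurement, since one mistake can spoil all the later outcomes (Section~\ref{sec:tight}). So we ask, ``Can one efficiently get \emph{most} of the answers right when $\Loss$ is much larger than~$1$?''

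This is known to be possible with any one of three extra resources. The first is unlimited computation. Lin and de~Wolf~\cite{LdW25}, working with quantum random access codes, combined the pretty good measurement with the minimax theorem; their argument shows that some measurement has $\E[\Wrong]\le2\,\Loss$, but it supplies no efficient implementation. The second is a test that recognizes the state~\cite{FGH10} or the right answers~\cite{CMSZ21}, with which the state can be repaired after each use. The third is more copies of~$\rho$, as in shadow tomography~\cite{JHL26,GPSTW26}, where Li~\cite{Li26} recently achieved polynomial time with $\mathrm{polylog}(m)$ copies. To our knowledge, no general method without these resources was known to get $99\%$ of the answers right beyond $m=O(1/\eps)$.

We give such a method. It touches the state only through \emph{calls}, a call being the unitary that XORs the outcome of some~$R_j$ into an ancilla qubit.

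\begin{theorem}\label{thm:main}
    For every $m\ge1$ and $0<\delta<1$ there is an explicit unitary circuit, depending only on $m$ and~$\delta$, with $m+1$ ancilla qubits and $\mathrm{poly}(m,1/\delta)$ calls and two-qubit gates, for which the following holds. Apply it to one copy of~$\rho$, and obtain~$y$ by measuring $m$ of the ancillas. Then for all $R_1,\dots,R_m$, all $\rho$ and~$x$, and all $k\ge1$,
    \begin{equation}
        \Pr[\Wrong\ge k]\le\frac{40\,\Loss}{\sqrt{k}}+\delta. \tag{$\heartsuit$}
    \end{equation}
    Moreover, if the observable~$L$ is then measured on the state left behind, its outcome~$\ell$ satisfies
    \begin{equation}
        \Pr[\ell\ge k]\le\frac{50\,\Loss}{\sqrt{k}}+\delta. \tag{$\diamondsuit$}
    \end{equation}
\end{theorem}

Suppose the $\eps_j$'s average at most~$\eps$, and take $k=m/100$ (with $m\ge100$). Then $(\heartsuit)$ becomes
\begin{equation}
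    \Pr[\text{at least $1\%$ of the answers are wrong}]\le400\,\eps\sqrt{m}+\delta. \tag{$\heartsuit'$}
\end{equation}
Thus $\sqrt m$ takes the place of the union bound's~$m$, and one copy supports $\Omega(1/\eps^2)$ questions. For example, a quantum advice state or quantum program that computes a Boolean function with error~$\eps$ can be run on any batch of $\Omega(1/\eps^2)$ inputs, with most outputs correct. Likewise, most bits of an $m$-bit quantum random access code with efficient decoders and error $o(1/\sqrt m)$ can be recovered efficiently.

If the answers contain redundancy, we get all of them, and the state as well:

\begin{corollary}\label{cor:code}
    Suppose $x$ lies in a known code with an efficient decoder that corrects any pattern of fewer than~$k$ errors, and let $\gamma=40\,\Loss/\sqrt k+\delta<1$. Then a polynomial-time procedure using calls and one copy of~$\rho$ outputs~$x$ with probability at least $1-\gamma$. Conditioned on this output, it leaves a state within trace distance $\sqrt\gamma$ of~$\rho$.
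\end{corollary}

To deduce this, run the circuit, decode coherently, measure only the decoded word, and undo the computation. Altogether this is a projective measurement whose outcome is~$x$ with probability at least $1-\gamma$, so the Gentle Measurement Lemma (the one-measurement case of Gentle Sequential Measurement~\cite{Gao15,OV21}) applies.

One might hope to make \emph{each} $y_j$ right with high probability. Lin and de~Wolf conjectured that this is possible with unlimited computation~\cite[Conjecture~1]{LdW25}: for every quantum random access code with success probability~$p$, some measurement should have $\Pr[y_j\ne x_j]\le2p(1-p)$ for all $x$ and~$j$. We show that for this stronger goal, Theorem~\ref{thm:gao} is already optimal up to a constant factor.

\begin{theorem}\label{thm:each}
    Let $m\ge4$ be even and $0<\eps\le1/(m-2)$. There are observables $R_1,\dots,R_m$ and states $(\rho_x)_{x\in\{\pm1\}^m}$, with $\eps_j\le\eps$ on~$\rho_x$ for all $x$ and~$j$, such that every measurement on one copy has
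    \begin{equation}
        \max_{x,j}\ \Pr_{\rho_x}[y_j\ne x_j]\ge\sin^2(\pi/8)\cdot(m-2)\,\eps. \tag{$\clubsuit$}
    \end{equation}
\end{theorem}

For $m\ge16$ the right-hand side exceeds~$2\eps$, so the conjecture is false. We prove Theorem~\ref{thm:each} in Section~\ref{sec:tight}. We do not know whether the $\sqrt k$ in $(\heartsuit)$ is optimal for efficient procedures.

\subsection{Notation}

\begin{notation}
    Question~$j$ gets one ancilla qubit, its \emph{pointer}, with Pauli operators $X_j,Y_j,Z_j$. A one-qubit operator~$h$ acting on pointer~$j$ is written~$h^{(j)}$. For $a\in\R^3$ we write $a\cdot\sigma=a_1X+a_2Y+a_3Z$.
\end{notation}

\begin{fact}\label{fact:pauli}
    For $a,a'\in\R^3$ we have $i[a\cdot\sigma,\,a'\cdot\sigma]=-2(a\times a')\cdot\sigma$. Under the Hamiltonian $-\frac12a\cdot\sigma$, a qubit's Bloch vector~$n$ evolves by $\dot n=-a\times n$.
\end{fact}

\begin{notation}
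    Let $\kappa=1/\sqrt3$, so that $1+\kappa^2=4\kappa^2$. For times $t\le0$ let
    \[
        s=s(t)=\operatorname{sech}(\kappa t), \qquad c=c(t)=-\tanh(\kappa t).
    \]
    These lie in $[0,1]$ and satisfy
    \[
        s^2+c^2=1, \qquad \dot s=\kappa sc, \qquad \dot c=-\kappa s^2, \qquad s\le2e^{\kappa t}.
    \]
    As $t$ runs from $-\infty$ to~$0$, the pair $(c,s)$ moves from $(1,0)$ to $(0,1)$.
\end{notation}

\begin{remark}
    A non-projective measurement given by a circuit becomes projective once its workspace is counted as part of~$\rho$. A call is then made by running the circuit, copying the answer, and running the circuit backward.
\end{remark}

\section{Proof}\label{sec:proof}

The procedure is easiest to describe in continuous time. Define $T$ by $e^{-\kappa T}=\delta/(2\sqrt m)$. Start every pointer in the state~$\ket+$, evolve from $t=-T$ to $t=0$ under
\begin{equation}\label{eq:H}
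    H(t)=\sum_jH_j(t), \qquad H_j(t)=-\tfrac12\bigl(cX_j+s\,R_j\otimes(Z_j+\kappa Y_j)\bigr),
\end{equation}
and let $y_j$ be the result of measuring~$Z_j$. We turn this into a circuit at the end of the section.

For the analysis we may purify $\rho$ to a vector~$\ket\psi$. We may also assume that every $x_j$ is~$+1$. Indeed, conjugating by~$X_j$ fixes $\ket+$, has the same effect on~\eqref{eq:H} as negating~$R_j$, and negates~$y_j$. We then have
\[
    H_j=A_j\otimes h_+^{(j)}+\ol{A}_j\otimes h_-^{(j)}, \qquad h_\pm=-\tfrac12\,(c,\ \pm\kappa s,\ \pm s)\cdot\sigma,
\]
and $\Wrong$ is the outcome of measuring $W=\sum_j\frac12(\Id-Z_j)$.

Since
\[
    -(c,\kappa s,s)\times(c,0,s)=(-\kappa s^2,0,\kappa sc)=(\dot c,0,\dot s),
\]
Fact~\ref{fact:pauli} shows that the Schr\"odinger equation for~$h_+$ has a solution $\ket{v_t}$ with Bloch vector $(c,0,s)$. This is the path of a pointer that only ever hears the right answer. Let $\ket{\Psi_t}$ be the solution for~$H$ that starts from $\ket\psi\otimes\ket{v_{-T}}^{\otimes m}$. This initial state is close to the actual one, and we account for the difference later.

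The first lemma says that at early times, the pointers follow their ideal path.

\begin{lemma}\label{lem:early}
    For each $\tau\in[-T,0]$ there is a unit vector $\ket{\psi_\tau}$ with $\bra{\psi_\tau}L\ket{\psi_\tau}=\Loss$ and
    \[
        \bigl\|\,\ket{\Psi_\tau}-\ket{\psi_\tau}\otimes\ket{v_\tau}^{\otimes m}\,\bigr\|\le4e^{\kappa\tau}\sqrt{\Loss}.
    \]
\end{lemma}

\begin{proof}
    Let $\ket{\psi_t}=\exp\bigl(-iL\int_{-T}^ts(u)^2\,du\bigr)\ket\psi$, in which $L$ has expectation $\Loss$ at all times. Put $\ket{\Xi_t}=\ket{\psi_t}\otimes\ket{v_t}^{\otimes m}$, so that $\ket{\Xi_{-T}}=\ket{\Psi_{-T}}$. We have
    \[
        H=\sum_jh_+^{(j)}+\sum_j\ol{A}_j\otimes s(Z_j+\kappa Y_j).
    \]
    The operator $s(Z+\kappa Y)$ has norm $2\kappa s$, and its expectation in $\ket{v_t}$ is~$s^2$. It therefore maps $\ket{v_t}$ to $s^2\ket{v_t}+\ket{w_t}$, where $\ket{w_t}$ is orthogonal to $\ket{v_t}$ and has norm at most $2\kappa s$. The $s^2$ terms add up to $s^2L$, which is the generator of~$\ket{\psi_t}$. Hence
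    \[
        \Bigl(H-i\frac{d}{dt}\Bigr)\ket{\Xi_t}=\sum_j\ol{A}_j\ket{\psi_t}\otimes\ket{v_t}^{\otimes(j-1)}\otimes\ket{w_t}\otimes\ket{v_t}^{\otimes(m-j)}.
    \]
    The summands are orthogonal, so this vector has norm at most $2\kappa s\sqrt{\Loss}\le4\kappa e^{\kappa t}\sqrt{\Loss}$. By Duhamel's formula, the distance between $\ket{\Psi_\tau}$ and $\ket{\Xi_\tau}$ is at most the integral of this norm over $[-T,\tau]$.
\end{proof}

When $\Loss$ is large, this bound expires long before the pointers can be read. From then on we stop following the state and follow a single observable:
\[
    \Phi(t)=\sum_j\Bigl(A_j\otimes\phi_+^{(j)}+\ol{A}_j\otimes\phi_-^{(j)}\Bigr), \qquad
    \phi_+=\Id-cX-sZ, \qquad \phi_-=\Id-cX+\kappa sY.
\]
The second lemma bounds its growth at a rate independent of $m$, of the state, and of how badly the questions fail to commute.

\begin{lemma}\label{lem:late}
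    For all $t\le0$ we have $\dot\Phi+i[H,\Phi]\le4\kappa\Phi$. Consequently, along any solution of the Schr\"odinger equation for~$H$, the expectation of $e^{-4\kappa t}\Phi(t)$ is nonincreasing.
\end{lemma}

\begin{proof}
    Let $g=-\frac12(c,-\kappa s,s)\cdot\sigma$. Then $\phi_\pm=\Id+h_\pm+g$, and so
    \[
        \Phi=m\Id+H+\sum_jg^{(j)}.
    \]
    Now $H$ commutes with itself, and $g^{(j)}$ commutes with every term of~$H$ other than~$H_j$. Thus no commutator between different questions appears, and
    \[
        \dot\Phi+i[H,\Phi]=\sum_j\Bigl(A_j\otimes D_+^{(j)}+\ol{A}_j\otimes D_-^{(j)}\Bigr), \qquad D_\pm=\dot\phi_\pm+i[h_\pm,g].
    \]
    It remains to check the two $2\times2$ inequalities $D_\pm\le4\kappa\phi_\pm$. Differentiation and Fact~\ref{fact:pauli} give
    \begin{align*}
        \dot\phi_+&=\kappa s^2X-\kappa sc\,Z, & i[h_+,g]&=-\kappa s^2X+\kappa sc\,Z,\\
        \dot\phi_-&=\kappa s^2X+\kappa^2sc\,Y, & i[h_-,g]&=\kappa s^2X+sc\,Y.
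    \end{align*}
    So $D_+=0$, while $\phi_+\ge0$ because $c^2+s^2=1$. Also $D_-=2\kappa s^2X+4\kappa^2sc\,Y$. Writing $u=1-c\in[0,1]$ and using $2c+s^2=2-u^2$, we find
    \[
        4\kappa\phi_--D_-=2\kappa\bigl(2\cdot\Id-(2-u^2)X+2\kappa su\,Y\bigr).
    \]
    This is positive semidefinite, since
    \[
        (2-u^2)^2+\tfrac43s^2u^2=4-u^2\bigl(4-u^2-\tfrac43s^2\bigr)\le4. \qedhere
    \]
\end{proof}

The theorem follows by switching from one lemma to the other at a well-chosen time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    We may assume $k\le m$. At time~$0$ we have $\phi_+=\Id-Z$ and $\phi_-=\Id+\kappa Y$. Both dominate $\frac13(\Id-Z)$; for $\phi_-$ this is because $\frac13Z+\kappa Y$ has norm~$\frac23$. Also $\phi_+\ge0$ and $\phi_-\ge(1-\kappa)\Id$. Hence
    \[
        \Phi(0)\ge\tfrac23W \qquad\text{and}\qquad \Phi(0)\ge(1-\kappa)L.
    \]
    Let $(O,\lambda)$ be either $(W,\frac23)$ or $(L,1-\kappa)$, and let $\Pi$ project onto the eigenvalues of~$O$ that are at least~$k$. Then $\Pi\le\Phi(0)/(\lambda k)$.

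    Fix $\tau\in[-T,0]$ and write $r=e^{\kappa\tau}$. In the state~$\ket{v_\tau}$, the operators $\phi_+(\tau)$ and $\phi_-(\tau)$ have expectations $0$ and $s(\tau)^2$. So in the product state of Lemma~\ref{lem:early}, $\Phi(\tau)$ has expectation $s(\tau)^2\,\Loss\le4r^2\,\Loss$. Let $\ket\Theta$ be the result of evolving that product state under~$H$ from time~$\tau$ to time~$0$. Lemma~\ref{lem:early} (with unitarity) and Lemma~\ref{lem:late} give, respectively,
    \[
        \bigl\|\ket{\Psi_0}-\ket\Theta\bigr\|\le4r\sqrt{\Loss}, \qquad \bra\Theta\Phi(0)\ket\Theta\le r^{-4}\cdot4r^2\,\Loss.
    \]
    Therefore
    \[
        \bigl\|\Pi\ket{\Psi_0}\bigr\|\le\Bigl(4r+\frac{2}{r\sqrt{\lambda k}}\Bigr)\sqrt{\Loss}.
    \]
    We choose $r^2=1/(2\sqrt{\lambda k})$. This is allowed, since $\frac14\le\lambda k\le m$ implies $1\ge r\ge r^2\ge e^{-\kappa T}$. The result is
    \[
        \bigl\|\Pi\ket{\Psi_0}\bigr\|^2\le\frac{32}{\sqrt\lambda}\cdot\frac{\Loss}{\sqrt k},
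    \]
    and $32/\sqrt\lambda$ is less than $40$ and~$50$ in the two cases. Note that $\tau$ is used only in the analysis, so one procedure serves all~$k$.

    Two approximations remain, each changing probabilities by at most~$\delta/2$. First, the pointers really start in~$\ket+$. We have $|\langle+|v_{-T}\rangle|^2=\frac12(1+c(-T))=1/(1+e^{-2\kappa T})$, so the two initial states are within trace distance $\sqrt m\,e^{-\kappa T}=\delta/2$.

    Second, we discretize. Cut $[-T,0]$ into $N=\lceil m^2T^2/\delta\rceil$ intervals of length $\Delta=T/N$, and on the interval starting at~$t$ apply $\prod_je^{-i\Delta H_j(t)}$. We have $\|H_j\|,\|\dot H_j\|\le1$. So freezing $H$ on one interval costs at most $m\Delta^2/2$ in operator norm, and splitting the exponential costs at most
    \[
        \frac{\Delta^2}{2}\sum_{j<j'}\bigl\|[H_j,H_{j'}]\bigr\|\le\frac{m(m-1)\Delta^2}{2}.
    \]
    The total error is at most $Nm^2\Delta^2/2\le\delta/2$. To apply $e^{-i\Delta H_j(t)}$, call $R_j$ into a scratch qubit, rotate pointer~$j$ conditioned on that qubit, and call again to erase it. This makes $2mN=O(m^3\log^2(2m/\delta)/\delta)$ calls in all.
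\end{proof}

\section{Additional commentary}

\subsection{Longer answers}

Suppose the questions are projective measurements with outcomes in a finite set~$\Sigma$, again available coherently. Now $\eps_j$ is the probability of any outcome other than $x_j\in\Sigma$.

For each $j$ and each $b\in\Sigma$, ask ``is the $j$th answer equal to~$b$?'' These binary questions have total loss $2\,\Loss$, and $x_j$ is recovered whenever all of its binary questions are answered correctly. Since $(\heartsuit)$ does not depend on the number of questions, we get
\[
    \Pr[\Wrong\ge k]\le80\,\Loss/\sqrt k+\delta
\]
in time $\mathrm{poly}(m,|\Sigma|,1/\delta)$.

If $\Sigma=\{0,1\}^n$ is too large for this, encode each answer in a code of length $O(n)$ that efficiently corrects $\Omega(n)$ errors~\cite{Jus72}, and ask for the bits of the codeword. The total loss is $O(n)\cdot\Loss$, and $k$ wrong answers require $\Omega(nk)$ wrong bits. The bound becomes $O(\sqrt{n/k})\cdot\Loss+\delta$, in time $\mathrm{poly}(m,n,1/\delta)$.

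\subsection{Fewer calls}

We used the crudest possible discretization. Suppose the questions can be called in superposition, through a controlled version of $\sum_j\ket j\bra j\otimes R_j$. By~\eqref{eq:H}, $H(t)$ is a linear combination of $3m$ unitaries with bounded coefficients. So $O(1)$ such calls implement $H(t)/\alpha$ as a block of a unitary, controlled on~$t$, with $\alpha=O(m)$. Given this kind of access to a Hamiltonian with bounded derivative, the truncated Dyson series method~\cite{LW18} simulates time~$T$ to error~$\delta/2$ with $O(\alpha T\log(\alpha T/\delta))$ uses. With some extra workspace, $(\heartsuit)$ and $(\diamondsuit)$ therefore need only $O(m\log^2(2m/\delta))$ calls in superposition.

\subsection{Intuition I: The pointers stand in for a verifier}

If we knew $x$, we could protect the state by switching on a large multiple of~$L$ as a Hamiltonian. Conservation of energy would keep the loss small while the pointers were coupled weakly.

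The pointers supply this Hamiltonian themselves. At time~$t$, pointer~$j$ leans toward~$x_j$ by an amount~$s$. On average, then, the coupling $-\frac s2\sum_jR_j\otimes Z_j$ acts on the system as $s^2L$ plus a constant. This is the evolution of $\ket{\psi_t}$ in Lemma~\ref{lem:early}. The effect is present when $s$ is tiny and no single pointer could be usefully read. Accordingly, $\Phi$ charges both for pointers that disagree with the system and for pointers that disagree with~$x$. Lemma~\ref{lem:late} limits how fast the two kinds of disagreement can feed each other.

\subsection{Intuition II: Why $1/\sqrt3$}

It is tempting to move the pointers very slowly, but that gives the pointers and the system time to drift away from~$x$ together. The calculation reflects this. Repeat Lemma~\ref{lem:late} with a general speed $\kappa>0$, aiming for $D_-\le a\kappa\phi_-$ with $a>0$. As $s\to0$ this requires
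\[
    \kappa^2a(a-4)\ge\bigl((a-1)\kappa^2-1\bigr)^2.
\]
So $a\ge4$, and equality forces $3\kappa^2=1$. The exponent $a=4$ is what produced the $\sqrt k$ in~$(\heartsuit)$.

\subsection{Tightness}\label{sec:tight}

Sequential measurement does not satisfy $(\heartsuit)$ with any constant. Take the one-qubit example of~\cite{OV21}: the state is~$\ket0$, and $A_j$ projects onto the real line at angle $(-1)^j\theta$. The first outcome is wrong with probability $\sin^2\theta$, and each later outcome differs from its predecessor with probability $\sin^22\theta$. As $\theta\to0$ with $m$ and $k\le m$ fixed,
\[
    \Loss\sim m\theta^2, \qquad \Pr[\Wrong\ge k]\sim\bigl(4(m-k)+1\bigr)\theta^2.
\]
Even at $k=m/2$, this probability is about $2\,\Loss$.

No procedure can do better than order $\Loss/k$, for a classical reason. Take strings $x,x'$ at Hamming distance~$2k$, and let the state hold the right one with probability $1-p\ge\frac12$ and the other one otherwise. Then $\Loss=2kp$. No output is within distance less than~$k$ of both strings, so $\Pr[\Wrong\ge k]\ge p$ for one of them. Thus $(\heartsuit)$ has the optimal order when $k$ is bounded. For large~$k$, the best decay achievable with polynomially many calls lies between $1/\sqrt k$ and $1/k$, and we leave its determination open.

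Finally, we show that ``most answers'' cannot be strengthened to ``each answer''. The construction hides the two-bits-in-one-qubit tradeoff of~\cite{ANTV02} on a random edge of a complete graph.

\begin{proof}[Proof of Theorem~\ref{thm:each}]
    First let $\eps=1/(m-2)$. Write $m=2q$, and index the questions by pairs $(a,\alpha)\in[q]\times\{\pm1\}$. For distinct $a,b\in[q]$, let $P_{a,b}$ be $Z$ if $a<b$ and $X$ otherwise. Let $x^{a,\alpha}$ be the string that is $+1$ in position $(a,\alpha)$ and $-1$ elsewhere.

    The Hilbert space is a direct sum of two parts. The first holds a classical string, and every $x$ other than the strings $x^{a,\alpha}$ is stored there verbatim. The second holds an unordered pair from~$[q]$ and one qubit. To encode $x^{a,\alpha}$, pick $b\ne a$ uniformly at random, and store $\{a,b\}$ together with the $\alpha$-eigenstate of~$P_{a,b}$.

    On the first part, the observable $R_{(a,\alpha)}$ reads position $(a,\alpha)$. On the second, it equals $\alpha P_{a,b}$ if the stored pair is $\{a,b\}$, and $-\Id$ if the pair does not contain~$a$. On the encoding of $x^{a,\alpha}$, both questions $(a,\pm1)$ are answered correctly with certainty. A question $(b,\beta)$ with $b\ne a$ can go wrong only when $b$ was picked, and then it does so with probability~$\frac12$. Its error is $\frac1{2(q-1)}=\eps$.

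    Now fix any measurement with output~$y$. Choose $(a,\alpha)$ uniformly and encode $x^{a,\alpha}$. The right answer to question $(a,+1)$ is~$\alpha$. Condition on the stored pair being $\{a_1,a_2\}$, with $a_1<a_2$. Then $a$ is equally likely to be either element, and $\alpha$ is uniform. The outputs $y_{(a_1,+1)}$ and $y_{(a_2,+1)}$ define a POVM $(M_{\beta_1,\beta_2})$ on the qubit, so the conditional probability that $y_{(a,+1)}=\alpha$ is
    \[
        \frac12+\frac18\sum_{\beta_1,\beta_2\in\{\pm1\}}\tr\bigl(M_{\beta_1,\beta_2}(\beta_1Z+\beta_2X)\bigr)\le\frac12+\frac{\sqrt2}{8}\cdot2=\cos^2(\pi/8).
    \]
    Hence for some $(a,\alpha)$, the answer to question $(a,+1)$ is wrong with probability at least $\sin^2(\pi/8)$.

    For smaller~$\eps$, use this encoding with probability $(m-2)\eps$, and otherwise store $x$ verbatim.
\end{proof}

\subsection{Where the ingredients come from}

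Coupling noncommuting observables simultaneously to separate pointers goes back to Arthurs and Kelly~\cite{AK65}. Shielding a single copy with a Hamiltonian during a weak measurement is the protective measurement of Aharonov, Anandan, and Vaidman~\cite{AAV93}, in which a suitable Hamiltonian is assumed to be available. The $Y_j$ terms in~\eqref{eq:H} are counterdiabatic terms~\cite{DR03,Ber09}, and the sech/tanh schedule is a standard pulse shape~\cite{AE75}.

The closest earlier technique is Li's~\cite{Li26}. His shadow tomography algorithm also couples probes to all the observables at once, uses conservation of energy to protect a squared loss built from earlier readings, and increases the coupling geometrically. He controls the disturbance caused by this feedback by using fresh copies, or by averaging over many registers of copies. Neither is possible with a single copy. Lemma~\ref{lem:late} instead lets the disturbance grow, at a rate slow enough to beat the union bound quadratically.

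\end{document}
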